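\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{Classification with Bounded Rank and Missing Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic linear prediction when the examples lie in an unknown $r$-dimensional subspace of $\R^d$ and arbitrary attributes are missing. Under a regularity condition, Hazan, Livni and Mansour come within $\epsilon$ of the best linear predictor on the complete data, using $d^{O(\log(1/\epsilon))}$ examples and time. We remove the accuracy from the exponent: for every fixed rank and regularity parameter, $O(\epsilon^{-2}\log d)$ examples and time $\poly(d)/\epsilon^2$ suffice. For general rank our sample size remains polynomial in all parameters, and in high dimension it is optimal up to a factor $\log r$. The main step shows that the unlabeled data determine the values of any linear predictor up to a list of polynomial size.
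\end{abstract}

\section{Introduction}

Low rank is what makes prediction from incomplete records plausible. If a few latent factors explain all of a patient's measurements, or all of a user's ratings, then the recorded entries may carry as much information as the complete record. The learner, however, does not know the factors, and the choice of which entries are recorded may depend on the values themselves.

Hazan, Livni and Mansour \cite{HLM} proposed a worst-case model for this situation. An example consists of a vector $x$ in an unknown subspace $E\subseteq\R^d$, a set $o$ of revealed attributes, and a label $y$. Their joint distribution is arbitrary, except that the attributes in $o$ must determine the vectors of $E$ with condition number at most $1/\lambda$. The learner sees only the revealed part $x_o$, in training and in testing, and competes with linear predictors that see all of $x$. For a convex $L$-Lipschitz loss, the main theorem of \cite{HLM} attains excess risk $\epsilon$ with sample size of order
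\begin{equation}\label{eq:old}
\frac{L^2d^{2\gamma}\log(1/\delta)}{\epsilon^2},\qquad \gamma=\frac1\lambda\log\frac{2L}{\lambda\epsilon},
\end{equation}
in time polynomial in this quantity. The bound is quasi-polynomial even for constant $\lambda$, and it does not improve when the rank is small.

{\bf We give an algorithm that, for every fixed rank and $\lambda$, uses the optimal $O(\epsilon^{-2}\log d)$ examples and runs in time polynomial in $d$ and linear in the number of examples.} For general rank $r$ it uses $\poly(r/\lambda)L^2\epsilon^{-2}\log d$ examples. It needs upper bounds on $r$ and $1/\lambda$, and no further assumption on the missing entries or the labels. The rank appears in the exponent of the running time, and we show that this cannot be avoided unless sparse noisy parities are easier to learn than is currently known.

\paragraph{Previous work.}
The closest work is \cite{HLM}, whose model we adopt. Their algorithm truncates a power series for a matrix inverse and learns the resulting polynomial with a fixed kernel. The truncation degree is the source of the $\log(1/\epsilon)$ in the exponent. We know of no published improvement of \eqref{eq:old} in this model.

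Other work on prediction with missing data makes different assumptions. Goldberg et al.\ \cite{Gold} treat labels as entries in a matrix completion problem. Ayme et al.\ \cite{Ayme} and Sell et al.\ \cite{Sell} obtain minimax rates under assumptions on the regression function. Diakonikolas et al.\ \cite{Dia} allow adversarial deletions in Gaussian linear regression. Kou, Wang and Meka \cite{Kou} determine the complexity of learning large margin halfspaces when training attributes are erased independently and test examples are complete.

Our starting point comes from communication complexity. \v{D}uri\v{s}, Hromkovi\v{c}, Rolim and Schnitger \cite{DHRS} proved that zero-error randomization saves at most half of the one-way communication needed for a total function; see also \cite{Klauck}. Lemma~\ref{lem:decode} is an online algorithmic form of their theorem. We prove it with the specialist update of Freund et al.\ \cite{FSSW} and arithmetic coding. We also use leverage score sampling \cite{DMM}, rounding to a shifted grid \cite{SZ}, the reduction of agnostic online learning to a finite set of experts \cite{BPS}, determinant maximization \cite{AK}, and rarely updated confidence ellipsoids \cite{APS}. Our contribution is to show that regular missing data has a zero-error structure, and to derive from it a short list of predictors and an exact linear embedding.

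\paragraph{Why should the accuracy leave the exponent?}
Consider rank two data generated by a hidden sign $\sigma$. One attribute is constant. The attributes in an unknown set $S_+$ are nonzero multiples of $1-\sigma$, those in an unknown set $S_-$ are nonzero multiples of $1+\sigma$, and the rest are always zero. Suppose that, apart from the constant, only zero entries are revealed. Then $\sigma=1$ when $o$ meets $S_+$, and $\sigma=-1$ when $o$ meets $S_-$. Roughly speaking, regularity says that $o$ contains a constant fraction of one of these sets.

A random attribute of $S_+\cup S_-$, together with its sign, therefore decides $\sigma$ with constant probability. To decide all but an $\epsilon$ fraction of the examples one would guess $\log(1/\epsilon)$ attributes, which again costs $d^{O(\log(1/\epsilon))}$. But such an attribute never decides \emph{incorrectly}. By the theorem of \cite{DHRS}, this leaves only $d^{O(1)}$ possible sign sequences, however many examples there are. We extend this observation to real values and arbitrary subspaces, and we enumerate the possibilities efficiently.

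\section{Problem Setup and Main Result}

Let $D$ be a distribution over triplets $(x,o,y)$ with $x\in\R^d$ and $o\subseteq[d]$. We write $x_o$ for the vector in which every entry outside $o$ is replaced by $*$. The learner receives $S=\{(x^t_{o^t},y_t)\}_{t=1}^m$, obtained from independent draws. As in \cite{HLM}, a function $f$ is called \emph{$\epsilon$-good} if
\[
\EE\,\ell(f(x_o),y)\le\min_{\|w\|\le1}\EE\,\ell(w\cdot x,y)+\epsilon .
\]
A distribution or a sequence is \emph{regular} if it is $\lambda$-regular, in the sense of \cite{HLM}, with respect to a subspace of dimension at most $r$ (Definition~\ref{def:reg}). Our bounds are stated in terms of
\[
s=\left\lceil\frac{16\,r\ln(4r)}{\lambda^2}\right\rceil,\qquad
\Gamma=\left(d^{\,r^2+s}s^{rs}\right)^{c_0},\qquad
\Lambda(m)=s\ln d+rs\ln\min\{sm,\Gamma\},
\]
where $c_0$ is a sufficiently large absolute integer constant. Neither $s$ nor $\Gamma$ depends on $\epsilon$, and $\Lambda(m)$ stays bounded as $m$ grows.

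\subsection{Main Result}

\begin{theorem}[Main Result]\label{thm:main}
Let $\ell$ be convex and $L$-Lipschitz in its first argument, let $D$ be regular, and let $0<\epsilon\le L/\lambda$ and $0<\delta\le1/2$. There is a deterministic algorithm that, given $r,\lambda,L$ and a sample $S$ of size
\begin{equation}\label{eq:m}
m\ge c_1\frac{L^2}{\lambda^2\epsilon^2}\left(\Lambda(m)+\ln\frac1\delta\right),
\end{equation}
returns a function $f_S$ that is $\epsilon$-good with probability at least $1-\delta$. Here $c_1$ is an absolute constant. Training, and each evaluation of $f_S$, take time $m\,e^{O(\Lambda(m))}$. In particular, each of the following suffices:
\begin{enumerate}
\item sample size
\[
m=O\left(\frac{L^2}{\lambda^2\epsilon^2}\left(s\ln d+rs\ln\frac{sL}{\lambda\epsilon}+\ln\frac1\delta\right)\right)
\quad\text{and time}\quad
d^{O(s)}\left(\frac{sL\ln(2/\delta)}{\lambda\epsilon}\right)^{O(rs)};
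\]
\item with $\rho=r^2s^2\ln s=\poly(r/\lambda)$, sample size
\[
m=O\left(\frac{L^2}{\lambda^2\epsilon^2}\left(\rho\ln d+\ln\frac1\delta\right)\right)
\quad\text{and time}\quad d^{O(\rho)}\cdot m .
\]
\end{enumerate}
\end{theorem}

In contrast to \eqref{eq:old}, the sample size is polynomial for all values of $r$ and $\lambda$. The running time is polynomial when $r$ and $\lambda$ are fixed. For large rank and moderate accuracy, the algorithm of \cite{HLM} can still be faster.

Theorem~\ref{thm:main} rests on two facts about the unlabeled data. Call a deterministic online procedure \emph{label-free} if its output in round $t$ depends only on $x^1_{o^1},\dots,x^t_{o^t}$.

\begin{theorem}[Short list]\label{thm:list}
For every $T\ge1$ and $\eta\in(0,1]$ there is a list of $d^{O(s)}(sT/\eta)^{O(rs)}$ label-free predictors with the following property. For every regular sequence of length at most $T$ and every $\|w\|\le1$, some predictor in the list outputs values $\hat y_t$ with
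\[
|\hat y_t-w\cdot x^t|\le\eta\qquad\text{for all }t .
\]
The whole list can be run in time $d^{O(s)}(sT/\eta)^{O(rs)}$ per round.
\end{theorem}

\begin{theorem}[Exact embedding]\label{thm:embed}
There is a label-free procedure that outputs vectors $\phi_t\in\R^\Gamma$ with $\|\phi_t\|\le1$, in time $\poly(\Gamma)$ per round, with the following property. For every finite regular sequence and every $\|w\|\le1$, some $v\in\R^\Gamma$ with $\|v\|\le\Gamma$ satisfies
\[
v\cdot\phi_t=w\cdot x^t\qquad\text{for all }t .
\]
\end{theorem}

The embedding of \cite{HLM} is fixed in advance and approximate. The one in Theorem~\ref{thm:embed} adapts to the data and has no approximation error. Item 1 of Theorem~\ref{thm:main} can be obtained from the list alone. The embedding is what makes the cost per example independent of $\epsilon$ in item 2.

The next theorem shows that little can be gained in the dependence on $d$.

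\begin{theorem}\label{thm:lower}
Let $\ell(a,y)=L|a-y|$.
\begin{enumerate}
\item Let $r\ge3$, $\lambda\le1/6$, $d\ge2r/\lambda^2$ and $\epsilon\le L/(400\lambda)$. A learner that returns an $\epsilon$-good function with probability $0.99$ for every regular distribution needs
\[
m=\Omega\left(\frac{L^2}{\lambda^2\epsilon^2}\cdot\frac r{\lambda^2}\ln\frac{d\lambda^2}{r}\right).
\]
\item Let $L=1$ and $\lambda=1/4$. Suppose that such a learner trains and predicts in time $g(r,\epsilon)\,d^{o(r)}$, for some function $g$. Then parities of $k$ out of $n$ variables, with label noise $1/4$, can be learned to error $1/10$ in time $g'(k)\,n^{o(k)}$, for some function $g'$.
\end{enumerate}
\end{theorem}

Thus, in the range of part 1 and at constant confidence, the sample size in item 1 of Theorem~\ref{thm:main} is optimal within a factor $O(\log r)$ once $\ln d\ge r\ln(sL/(\lambda\epsilon))$. Known algorithms for sparse noisy parities take time $n^{\Omega(k)}$; see \cite{Val}. If this is necessary, then for $\lambda=1/4$ our exponent $O(r\log r)$ of $d$ is also within a factor $O(\log r)$ of the best exponent that is independent of $\epsilon$.

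\subsection{Regret minimization with a short list}

We derive Theorem~\ref{thm:main} from an online algorithm that aggregates a finite family of experts. The experts are built from Theorems~\ref{thm:list} and~\ref{thm:embed} in Section~\ref{sec:experts}.

\begin{algorithm}[h!]
\caption{LIMA: List-based Inference with Missing Attributes}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $r,\lambda,L$ and a horizon $T$
\STATE Start the $\mathcal N$ experts of Definition~\ref{def:experts} with weights $p_h=1$, and set $\kappa=\frac{\lambda}{4L}\sqrt{8\ln(\mathcal N)/T}$
\FOR{$t=1$ to $T$}
\STATE Pass $x^t_{o^t}$ to the experts and collect their predictions $a_{t,h}$
\STATE Predict $a_t=\sum_hp_ha_{t,h}/\sum_hp_h$
\STATE Receive $y_t$, pass it to the experts, and set $p_h\leftarrow p_h\exp(-\kappa\,\ell(a_{t,h},y_t))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
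Let $\ell$ be convex and $L$-Lipschitz in its first argument. On every regular sequence of length $T$, with arbitrary labels, Algorithm~\ref{alg} takes time $e^{O(\Lambda(T))}$ per round and satisfies
\[
\sum_{t=1}^T\ell(a_t,y_t)-\min_{\|w\|\le1}\sum_{t=1}^T\ell(w\cdot x^t,y_t)=O\left(\frac L\lambda\sqrt{T\Lambda(T)}\right).
\]
\end{theorem}

For fixed $r$ and $\lambda$ this is regret $O(L\sqrt{T\log d})$ in time $\poly(d)$ per round. The corresponding bound in \cite[Theorem 3]{HLM} multiplies $\sqrt T$ by at least $d^{\gamma/2}$, with $\gamma=\lambda^{-1}\log T$.

\section{Preliminaries and Notations}

\subsection{Notations}

Throughout, $d\ge2$ and $0<\lambda\le1$. We often use $r\le s$ and $1/\lambda\le s$. For $C\subseteq[d]$, the map $P_C:\R^d\to\R^{C}$ keeps the coordinates in $C$. Norms are Euclidean for vectors and spectral for matrices, and $\|v\|_V^2=v^\top Vv$. The identity matrix is $\Id$ and $A^\dagger$ is the pseudo-inverse of $A$. Running times count exact operations on real numbers, including evaluations of $\ell$ and of a subgradient.

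\subsection{Model Assumptions}

\begin{definition}[Regularity \cite{HLM}]\label{def:reg}
A pair $(x,o)$ is $\lambda$-regular with respect to a subspace $E$ if
\[
x\in E,\qquad\|P_ox\|\le1,\qquad \|P_ox'\|\ge\lambda\|x'\|\quad\text{for all }x'\in E .
\]
A sequence is \emph{regular} if all its pairs are $\lambda$-regular with respect to one subspace $E$ with $1\le\dim E\le r$. A distribution is regular if this holds almost surely.
\end{definition}

The last inequality combines items 3 and 4 of Definition 1 in \cite{HLM}: the matrix $P_oP_E$ has the same kernel as the orthogonal projection $P_E$, and its positive singular values are at least $\lambda$.\footnote{The proof of Lemma 2 in \cite{HLM} uses $\lambda$ as a lower bound on the squares of these singular values. Under that reading, replace $\lambda$ by $\sqrt\lambda$ in all our bounds. We follow the definition as stated.} Regularity gives $\|x\|\le1/\lambda$. We assume $\EE|\ell(0,y)|<\infty$, so that all risks are finite.

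A set $J\subseteq[d]$ is \emph{determining} if $P_J$ is injective on $E$. A \emph{basis} is a determining set of size $\dim E$. Every determining set contains a basis, and the set $o$ of a regular pair is determining.

\section{Learning under bounded rank and $\lambda$-regularity}

A \emph{specialist} is a rule that, in each round, either abstains or announces a real number.

\begin{definition}\label{def:cert}
A finite set of specialists \emph{certifies} a sequence $\sigma_1,\dots,\sigma_T$ if there is a distribution $\pi$ on the specialists such that, in every round $t$:
\begin{enumerate}
\item each specialist in the support of $\pi$ either abstains or announces $\sigma_t$;
\item a specialist drawn from $\pi$ announces with probability at least $1/2$.
\end{enumerate}
\end{definition}

The distribution $\pi$ is unknown to the learner. Still, the certified sequences can be listed, and the size of the list does not depend on $T$.

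\begin{lemma}[after \cite{DHRS,FSSW}]\label{lem:decode}
For any $N$ specialists there are $9N^2$ deterministic online \emph{decoders}, which read only the announcements and take time $\poly(N)$ per round, such that every certified sequence is the output of some decoder.
\end{lemma}

\subsection{Specialists from regularity}

Our specialists guess the restriction of $E$ to $s$ attributes. They abstain unless the revealed ones among these are well conditioned according to the guess.

\begin{definition}[Probes]\label{def:probe}
Let $M\ge2s$ be an integer. A \emph{probe of precision $M$} consists of a number $r'\in[r]$ and $s$ triplets $(i_j,k_j,\hat a_j)$ with
\[
i_j\in[d],\qquad k_j\in\{0,1,\dots,\lceil\sqrt{2d}/\lambda\rceil\},\qquad \hat a_j\in\left(\tfrac1M\Z\cap[-2,2]\right)^{r'} .
\]
Given $x_o$, let $\hat A$ have rows $\hat a_j$ and let $b$ have entries $k_jx_{i_j}$, where $j$ ranges over the indices with $i_j\in o$. The probe is \emph{awake} if $\hat A^\top\hat A\succeq\Id$, and its \emph{estimate} is then $\hat z=\hat A^\dagger b$.
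\end{definition}

There are $d^{O(s)}M^{O(rs)}$ probes. The multipliers $k_j$ allow $M$ to be independent of $d$.

\begin{lemma}\label{lem:probe}
Let the columns of $U$ be an orthonormal basis of $E$. There is a distribution $\pi$ on probes of precision $M$, all with $r'=\dim E$, such that for every pair $(x,o)$ that is $\lambda$-regular with respect to $E$:
\begin{enumerate}
\item a probe drawn from $\pi$ is awake with probability at least $1/2$;
\item if a probe in the support of $\pi$ is awake, then $\{i_1,\dots,i_s\}\cap o$ is determining and $\|\hat z-U^\top x\|\le s/(\lambda M)$.
\end{enumerate}
\end{lemma}

Different probes give slightly different estimates, whereas Definition~\ref{def:cert} requires exact agreement. Rounding to a suitably shifted grid restores agreement and yields Theorem~\ref{thm:list}.

\subsection{An exact embedding}

To avoid rounding, we apply Lemma~\ref{lem:decode} to a discrete question: which of finitely many subspaces is associated with the current example. Let $R$ be a finite set of pairs that are $\lambda$-regular with respect to $E$. For $C\subseteq[d]$ define
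\[
W_C=\mathrm{span}\{x:\ (x,o)\in R,\ C\subseteq o\}\subseteq E .
\]
The learner does not know $W_C$, but it can compute $P_{C'}W_C$ for every $C'\subseteq C$. It can therefore test both of the following properties.

\begin{definition}
A pair $(x,o)$ is \emph{familiar} if $P_Cx\in P_CW_C$ for all $C\subseteq o$ with $|C|\le5r^2$. A set $C\subseteq o$ is \emph{stable for $o$} if $|C|\le4r^2$ and
\begin{equation}\label{eq:stable}
\dim P_{C\cup B}W_{C\cup B}=\dim P_CW_{C\cup B}=\dim P_CW_C
\qquad\text{for all }B\subseteq o\text{ with }|B|\le2r .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stable}
Every $o\subseteq[d]$ has a stable subset.
\end{lemma}

\begin{lemma}\label{lem:flat}
Let $(x,o)$ be $\lambda$-regular with respect to $E$, and let $C$ be stable for $o$. Then $W_{C\cup B}$ is the same subspace $F=F(C,o)$ for all bases $B\subseteq o$. Moreover:
\begin{enumerate}
\item If $(x,o)$ is familiar, then $x\in F$.
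\item From the revealed entries one can compute, in time $d^{O(r)}\poly(|R|+1)$, a set $I\subseteq o$ with $|I|\le r$ such that $\|x'\|\le(\sqrt{dr}/\lambda)\|P_Ix'\|$ for all $x'\in F$.
\item Let $G=\{i\in[d]:F\subseteq W_{C\cup\{i\}}\}$. If $C$ is also stable for the set $o'$ of another such pair, and $J\subseteq o'$ is determining, then $F(C,o')=F$ if and only if $J\subseteq G$.
\end{enumerate}
\end{lemma}

By items 1 and 2, once $F$ is identified, $w\cdot x$ is a linear function of $r$ revealed attributes. By item 3, a probe of low precision can tell without error whether $F(C,o')=F$. Together with Lemma~\ref{lem:decode}, these facts give Theorem~\ref{thm:embed}.

\subsection{Combining the list and the embedding}\label{sec:experts}

Learning directly in $\R^\Gamma$ would cost $\poly(\Gamma)$ examples. Instead, we use the list to locate $v$ within a small ellipsoid, and we run gradient descent only inside that ellipsoid.

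\begin{definition}[The experts]\label{def:experts}
If $sT\le\Gamma$, the experts are the predictors of Theorem~\ref{thm:list} with horizon $T$ and $\eta=1/T$.

If $sT>\Gamma$, compute $\phi_t$ by Theorem~\ref{thm:embed} and maintain a matrix $V$, initially $\Gamma^{-6}\Id$. If $\phi_t^\top V^{-1}\phi_t>1$, \emph{mark} round $t$ and add $\phi_t\phi_t^\top$ to $V$ before predicting. A new \emph{segment} starts in round $1$ and in each marked round. There is one expert for each predictor of Theorem~\ref{thm:list} with horizon $\Gamma^2$ and $\eta=\Gamma^{-3}$. The expert runs its predictor on the marked rounds only, obtaining values $\hat y_\tau$. At the start of a segment it computes
\[
\hat v=V^{-1}\sum_{\tau\text{ marked so far}}\hat y_\tau\phi_\tau .
\]
During the segment it predicts $v_t\cdot\phi_t$, where $v_t$ is produced by online gradient descent, in the variable $V^{1/2}v'$, on the losses $\ell(v'\cdot\phi_t,y_t)$ over $\{v':\|v'-\hat v\|_V\le1/\Gamma\}$.

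In both cases, predictions are clipped to $[-2/\lambda,2/\lambda]$.
\end{definition}

\begin{lemma}\label{lem:experts}
There are $\mathcal N=e^{O(\Lambda(T))}$ experts, and they take time $e^{O(\Lambda(T))}$ per round. For every regular labeled sequence of length $T$ and every $\|w\|\le1$, some expert has total loss at most $\sum_t\ell(w\cdot x^t,y_t)+3L\sqrt T$.
\end{lemma}

\section{Discussion and future work}

For fixed rank and regularity, arbitrary missing entries cost only a factor $\log d$ in sample size and a factor $\poly(d)$ in time. The list and the embedding use neither the labels nor the loss, so they can be shared by many prediction tasks on the same data.

The polynomials have large degree, and the algorithm is not practical as it stands. Theorem~\ref{thm:lower} accounts for the factor $r$ in the exponent of $d$. We do not know whether the factors $\log r$ and $1/\lambda^2$ are needed there, or whether time linear in $m$ can be combined with the exponent $O(s)$ of item 1 of Theorem~\ref{thm:main}. Finally, the embedding relies on exact rank computations. It would be useful to have a version for data that only lie near a subspace.

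\appendix

\section{Proofs of the theorems and lemmas}

\subsection{Technical Claims}

We use four published results.

\begin{claim}[{\cite[Theorem 1.1]{Tropp}}]\label{cl:chernoff}
Let $X_j$ be independent random positive semidefinite $n\times n$ matrices with $\|X_j\|\le1$ and $\sum_j\EE X_j\succeq\mu\,\Id$. Then $\sum_jX_j\succeq(\mu/2)\Id$ with probability at least $1-ne^{-\mu/8}$.
\end{claim}

\begin{claim}[{\cite{Zink}; \cite[Theorem 3.1]{OCO}}]\label{cl:ogd}
For convex $L$-Lipschitz losses and a closed convex domain of diameter $\Delta$, online gradient descent with steps $\Delta/(L\sqrt t)$ has regret at most $\frac32L\Delta\sqrt T$, for every $T$.
\end{claim}

\begin{claim}[{\cite[Theorem 2.2]{CL}, rescaled}]\label{cl:hedge}
Suppose that in each round the loss is convex and takes values in an interval of length $b$. The exponentially weighted average of $\mathcal N$ experts, with rate $b^{-1}\sqrt{8\ln(\mathcal N)/T}$, has regret at most $b\sqrt{T\ln(\mathcal N)/2}$.
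\end{claim}

\begin{claim}[{\cite[Theorem 5.2]{AB}}]\label{cl:vc}
For $0<\epsilon',\delta<1/64$, agnostically learning the class of all binary functions on $\nu$ points, with excess error below $\epsilon'$ and confidence $1-\delta$, requires at least $\nu/(320\epsilon'^2)$ examples.
\end{claim}

The last bound is proved by averaging over distributions, so it applies to randomized learners as well.

\subsection{Proof of Lemma~\ref{lem:decode}}

Decoder $j\in\{0,\dots,9N^2-1\}$ keeps a number $\xi\in[0,1)$, initially $j/(9N^2)$, and an integer weight $\omega_h$ for each specialist $h$, initially $N$. If the announcing specialists have total weight zero, it outputs $0$ and changes nothing. Otherwise, let $q(\sigma)$ be the fraction of their weight that announces $\sigma$. The decoder then acts as follows.
\begin{enumerate}
\item It splits $[0,1)$ into consecutive intervals of lengths $q(\sigma)$, in increasing order of $\sigma$.
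\item It outputs the $\sigma$ whose interval $[a,a+q(\sigma))$ contains $\xi$, and sets $\xi\leftarrow(\xi-a)/q(\sigma)$.
\item It sets $\omega_h\leftarrow\lfloor\omega_h/q(\sigma)\rfloor$ if $h$ announced $\sigma$, and $\omega_h\leftarrow0$ if $h$ announced another value. Abstaining specialists keep their weights.
\end{enumerate}

Let $\sigma_1,\dots,\sigma_T$ be certified by $\pi$. Consider the weights obtained by applying step 3 with $\sigma=\sigma_t$ in each round $t$, and let $q_t=q(\sigma_t)$ in that round. By induction, every specialist in the support of $\pi$ keeps weight at least $N$, and so $q_t>0$. The total weight never increases, so it is at most $N^2$.

If $q_t=1$, no weight changes. If $q_t<1$, some positive weight becomes zero and stays zero, so there are at most $N$ such rounds. For $z\ge N$ we have $\lfloor z\rfloor\ge zN/(N+1)$, and $(N/(N+1))^N\ge1/3$. Hence every $h$ in the support of $\pi$ has final weight
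\[
N^2\ge\omega_h\ge\frac N3\prod_{t:\ h\text{ announces}}\frac1{q_t}.
\]
Take logarithms and average over $h\sim\pi$. Every term $\ln(1/q_t)$ is nonnegative and occurs with probability at least $1/2$, so
\[
\frac12\sum_t\ln\frac1{q_t}\le\ln(3N),\qquad\text{that is,}\qquad\prod_tq_t\ge\frac1{9N^2}.
\]
The initial values of $\xi$ that produce the output $\sigma_1,\dots,\sigma_T$ form a half-open subinterval of $[0,1)$ of length $\prod_tq_t$. This interval contains one of the points $j/(9N^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

Let $u_1,\dots,u_d\in\R^{r'}$ be the rows of $U$. Then $\|u_i\|\le1$ and $\sum_i\|u_i\|^2=r'$. Call $i$ \emph{heavy} if $\|u_i\|^2\ge\lambda^2/(2d)$.

Draw $i_1,\dots,i_s$ independently, choosing $i$ with probability $\|u_i\|^2/r'$. Set $k_j=\lceil1/\|u_{i_j}\|\rceil$ if $i_j$ is heavy and $k_j=0$ otherwise. The vector $a_j=k_ju_{i_j}$ has norm at most $2$. Obtain $\hat a_j$ by rounding its entries toward zero to multiples of $1/M$. This defines $\pi$.

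Fix a regular pair $(x,o)$, and let $A$ have rows $a_j$ for the indices with $i_j\in o$. Then
\begin{equation}\label{eq:round}
\|A-\hat A\|\le\frac{\sqrt{rs}}M\le\frac sM\le\frac12 .
\end{equation}

\emph{Item 1.} Let $X_j=u_{i_j}u_{i_j}^\top/\|u_{i_j}\|^2$ if $i_j$ is heavy and lies in $o$, and $X_j=0$ otherwise. Then $A^\top A\succeq\sum_jX_j$. Regularity says that $\sum_{i\in o}u_iu_i^\top\succeq\lambda^2\Id$, and the rows that are not heavy contribute at most $\lambda^2/2$ in norm. Therefore
\[
\sum_j\EE X_j=\frac s{r'}\sum_{i\in o,\ i\text{ heavy}}u_iu_i^\top\succeq\frac{s\lambda^2}{2r}\Id\succeq8\ln(4r)\,\Id .
\]
By Claim~\ref{cl:chernoff}, $A^\top A\succeq4\,\Id$ with probability at least $3/4$. In that case \eqref{eq:round} shows that the probe is awake.

\emph{Item 2.} If the probe is awake, \eqref{eq:round} shows that $A$ has full column rank. So the vectors $u_{i_j}$ with $i_j\in o$ span $\R^{r'}$, which means that these attributes are determining. Let $z=U^\top x$. Then $x=Uz$, $b=Az$ and $\|z\|\le1/\lambda$. Since $\hat A^\dagger\hat A=\Id$ and $\|\hat A^\dagger\|\le1$, we get
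$\|\hat z-z\|=\|\hat A^\dagger(A-\hat A)z\|\le s/(\lambda M)$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Let $\Psi(C)=\dim W_C+\dim(W_C\cap\ker P_C)$, an integer between $0$ and $2r$. Both subspaces can only shrink as $C$ grows. If $\Psi(C\cup B)=\Psi(C)$, both are unchanged, and the equalities in \eqref{eq:stable} hold for $B$ by rank--nullity.

Start from $C=\emptyset$. As long as some $B\subseteq o$ with $|B|\le2r$ violates these equalities, replace $C$ by $C\cup B$. Each step decreases $\Psi$, so there are at most $2r$ steps and the final set has size at most $4r^2$. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Let $k=\dim P_CW_C\le r$. Suppose $B'\subseteq o$ is determining and $|B'|\le2r$. Then $P_{C\cup B'}$ is injective on $E$, so \eqref{eq:stable} gives
\begin{equation}\label{eq:iso}
\dim W_{C\cup B'}=k,\qquad\text{and $P_C$ maps $W_{C\cup B'}$ bijectively onto $P_CW_C$.}
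\end{equation}
For two bases $B_1,B_2\subseteq o$, the space $W_{C\cup B_1\cup B_2}$ is contained in both $W_{C\cup B_1}$ and $W_{C\cup B_2}$. All three have dimension $k$, so they are equal, and $F$ is well defined. In the same way, for a basis $B\subseteq o$,
\begin{equation}\label{eq:inc}
F=W_{C\cup B\cup\{i\}}\subseteq W_{C\cup\{i\}}\qquad\text{for all }i\in o .
\end{equation}
Next apply \eqref{eq:stable} to $\{i\}$, for $i\in o$. The first equality says that $P_C$ and $P_{C\cup\{i\}}$ have the same kernel in $W_{C\cup\{i\}}$. The second says that $P_CW_{C\cup\{i\}}=P_CW_C$. Hence there is a unique linear functional $\psi_i$ on $P_CW_C$ with
\begin{equation}\label{eq:psi}
x'_i=\psi_i(P_Cx')\qquad\text{for all }x'\in W_{C\cup\{i\}} .
\end{equation}
It can be read off from the known space $P_{C\cup\{i\}}W_{C\cup\{i\}}$.

\emph{Item 1.} Let $B\subseteq o$ be a basis. Since $|C\cup B|\le5r^2$ and the pair is familiar, some $x'\in F$ agrees with $x$ on $C\cup B$. As $B$ is determining, $x'=x$.

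\emph{Item 2.} If $k=0$, take $I=\emptyset$. Otherwise, \eqref{eq:iso}--\eqref{eq:psi} give
\[
P_oF=\{(\psi_i(p))_{i\in o}:\ p\in P_CW_C\},
\]
so we can compute an $|o|\times k$ matrix whose columns are a basis of $P_oF$. Let $I$ index $k$ of its rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus $|x'_i|\le\sqrt r\|P_Ix'\|$ for $x'\in F$ and $i\in o$. It follows that $\lambda\|x'\|\le\|P_ox'\|\le\sqrt{dr}\|P_Ix'\|$.

\emph{Item 3.} Write $F'=F(C,o')$. If $F'=F$, then \eqref{eq:inc} for $o'$ gives $J\subseteq o'\subseteq G$. Conversely, suppose $J\subseteq G$ and let $x'\in F$. By \eqref{eq:iso} for $o'$, there is $x''\in F'$ with $P_Cx''=P_Cx'$. For each $i\in J$, both vectors lie in $W_{C\cup\{i\}}$: the first because $i\in G$, and the second by \eqref{eq:inc} for $o'$. By \eqref{eq:psi} for $o'$, they agree in coordinate $i$. Since $J$ is determining, $x'=x''$. Hence $F\subseteq F'$, and both have dimension $k$. \qed

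\subsection{Proof of Theorem~\ref{thm:list}}

Let $\zeta=\eta/(T+1)$ and $M=\lceil8s/(\lambda\zeta)\rceil$. A specialist consists of a probe of precision $M$, a vector $\hat w\in(\frac1M\Z\cap[-1,1])^{r'}$, and a shift $g\in\{0,\dots,T\}$. It abstains unless the probe is awake. Otherwise it announces $\hat w\cdot\hat z$, rounded down to the grid $g\zeta+\eta\Z$. There are $N=d^{O(s)}(sT/\eta)^{O(rs)}$ specialists. The list consists of their $9N^2$ decoders, and so has the stated size and running time.

Fix a regular sequence and $w$. The $T+1$ grids partition $\zeta\Z$, and each value $w\cdot x^t$ is within $\zeta/4$ of at most one point of $\zeta\Z$. So for some shift $g$, the grid is at distance more than $\zeta/4$ from all these values. Let $\sigma_t$ be $w\cdot x^t$ rounded down to this grid. Then $|\sigma_t-w\cdot x^t|\le\eta$.

Let $\hat w$ be $U^\top w$ with its entries rounded toward zero to multiples of $1/M$, so that $\|\hat w\|\le1$. Combine $\hat w$ and $g$ with a probe drawn as in Lemma~\ref{lem:probe}. In each round this specialist announces with probability at least $1/2$. Whenever it does,
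\[
|\hat w\cdot\hat z-w\cdot x^t|
\le\|\hat z-U^\top x^t\|+\|\hat w-U^\top w\|\,\|x^t\|
\le\frac{s+\sqrt r}{\lambda M}\le\frac\zeta4 .
\]
No grid point lies between these two numbers, so the announcement is exactly $\sigma_t$. Thus $(\sigma_t)$ is certified, and by Lemma~\ref{lem:decode} some decoder outputs it. \qed

\subsection{Proof of Theorem~\ref{thm:embed}}

\emph{Types.} Let $n_0\le(d+1)^{5r^2}$ be the number of subsets of $[d]$ of size at most $5r^2$. Start with $R=\emptyset$, and add each example that is not familiar to $R$. Every addition increases $\sum_{|C|\le5r^2}\dim P_CW_C$, so there are at most $rn_0$ unfamiliar rounds.

In a familiar round $t$, find by exhaustive search the lexicographically first set $C$ that is stable for $o^t$. It exists by Lemma~\ref{lem:stable}. The \emph{type} of the round is $(|R|,C)$. Since $R$ only grows, rounds of one type share the same $R$. Let $F_t=F(C,o^t)$, and compute $I_t$ by item 2 of Lemma~\ref{lem:flat}.

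\emph{Decoders.} A specialist now consists of a probe of precision $2s$ and a set $Y\subseteq[s]$. It abstains unless the probe is awake. Otherwise it announces $1$ if $\{j:i_j\in o^t\}\subseteq Y$, and $0$ if not. There are $N=d^{O(s)}s^{O(rs)}$ specialists. For each type, run a separate copy of their $9N^2$ decoders on the rounds of that type.

Fix a type and a subspace $F$ that occurs as $F_t$ in a round of that type. Let $G$ be as in item 3 of Lemma~\ref{lem:flat}. Draw a probe as in Lemma~\ref{lem:probe} and set $Y=\{j:i_j\in G\}$. Whenever the probe is awake, $J=\{i_1,\dots,i_s\}\cap o^t$ is determining. The specialist announces $1$ exactly when $J\subseteq G$, that is, exactly when $F_t=F$. So the sequence $\mathbf 1[F_t=F]$, over the rounds of this type, is certified. Let $j(F)$ be a decoder that outputs it. Different subspaces give different sequences, and hence different decoders.

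\emph{The embedding.} The vector $\phi^0_t$ has $rn_0$ coordinates reserved for unfamiliar rounds. It also has a block of $r$ coordinates for each triplet (type, $I$, $j$), where $I\subseteq[d]$ has size at most $r$ and $j$ is a decoder.
\begin{itemize}
\item In the $n$th unfamiliar round, the $n$th reserved coordinate is $1$.
\item In a familiar round, the block (type of $t$, $I_t$, $j$) holds $P_{I_t}x^t$, padded with zeros, for every decoder $j$ that outputs $1$.
\end{itemize}
All other entries are zero. The entries lie in $[-1,1]$, and the dimension is
\[
\Gamma_0\le rn_0+9r(rn_0+1)n_0^2N^2=d^{O(r^2+s)}s^{O(rs)} .
\]

\emph{The comparator.} Fix the sequence and $w$, and define $v^0$ as follows. If $t$ is the $n$th unfamiliar round, put $w\cdot x^t$ in the $n$th reserved coordinate. Next suppose that $(I,F)$ occurs as $(I_t,F_t)$ within some type. By item 2 of Lemma~\ref{lem:flat}, the map $P_Ix'\mapsto w\cdot x'$ is a well-defined linear functional on $P_IF$, of norm at most $\sqrt{dr}/\lambda$. Put a vector of that norm representing it in the block (type, $I$, $j(F)$). All other entries are zero.

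In a familiar round, decoder $j(F)$ outputs $1$ if and only if $F=F_t$. So only the block (type of $t$, $I_t$, $j(F_t)$) contributes to $v^0\cdot\phi^0_t$. Since $x^t\in F_t$, its contribution is $w\cdot x^t$. In unfamiliar rounds the same identity holds by construction.

Finally, set $\phi_t=\phi_t^0/\Gamma_0$ and $v=\Gamma_0v^0$. Then $\|\phi_t\|\le1$ and $\|v\|\le\Gamma_0^{3/2}\sqrt{dr}/\lambda$. The last quantity is at most $\Gamma$ when $c_0$ is large enough, and we pad both vectors with zeros to dimension $\Gamma$. Every step above takes time $\poly(\Gamma)$ per round. \qed

\subsection{Proof of Lemma~\ref{lem:experts}}

The bounds on the number of experts and on the time follow from Theorems~\ref{thm:list} and~\ref{thm:embed} and the definition of $\Lambda$.

If $sT\le\Gamma$, some expert is always within $1/T$ of $w\cdot x^t$. Since $|w\cdot x^t|\le1/\lambda$, it is never clipped, and its excess loss is at most $L$.

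Now let $sT>\Gamma$. Each marked round multiplies $\det V$ by $1+\phi_t^\top V^{-1}\phi_t>2$. After $n$ marked rounds we therefore have
\[
2^n\le\det(\Gamma^6V)\le(1+n\Gamma^6)^\Gamma .
\]
For $n=\Gamma^2$ this reads $2^\Gamma\le1+\Gamma^8$, which is false because $\Gamma\ge64$. So fewer than $\Gamma^2$ rounds are marked, and there are at most $\Gamma^2$ segments. At the time of each prediction we have $\phi_t^\top V^{-1}\phi_t\le1$. In marked rounds this holds because $V\succeq\phi_t\phi_t^\top$ after the update.

The marked rounds do not depend on the expert, and they form a regular sequence. By Theorem~\ref{thm:list}, some expert has $|\hat y_\tau-w\cdot x^\tau|\le\Gamma^{-3}$ in all of them. Fix this expert, and let $v$ be given by Theorem~\ref{thm:embed}.

Consider one segment, and let the rows of $\Phi$ be the vectors $\phi_\tau$ marked so far. Then $V=\Gamma^{-6}\Id+\Phi^\top\Phi$, and $\hat y=\Phi v+e$ with $\|e\|\le\Gamma^{-2}$. Therefore $\hat v-v=V^{-1}(\Phi^\top e-\Gamma^{-6}v)$. Using $\|V^{-1/2}\Phi^\top\|\le1$ and $\|V^{-1/2}\|\le\Gamma^3$, we obtain
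\[
\|\hat v-v\|_V\le\|e\|+\Gamma^{-3}\|v\|\le2\Gamma^{-2}\le1/\Gamma .
\]
So $v$ lies in the expert's ellipsoid in every segment. In particular $|v_t\cdot\phi_t-w\cdot x^t|\le2/\Gamma$, and the expert is never clipped.

In the variable $V^{1/2}v'$, the ellipsoid is a ball of diameter $2/\Gamma$ and the losses are $L$-Lipschitz. By Claim~\ref{cl:ogd}, the regret against $v$ in a segment of length $T_i$ is at most $3L\sqrt{T_i}/\Gamma$. By Cauchy--Schwarz, the sum over at most $\Gamma^2$ segments is at most $3L\sqrt T$. Since $v\cdot\phi_t=w\cdot x^t$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

On $[-2/\lambda,2/\lambda]$, the loss of each round takes values in an interval of length $4L/\lambda$. By Claim~\ref{cl:hedge} and Lemma~\ref{lem:experts}, the regret is at most
\[
\frac{4L}\lambda\sqrt{\frac{T\ln\mathcal N}2}+3L\sqrt T=O\left(\frac L\lambda\sqrt{T\Lambda(T)}\right).
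\]
The time bound is that of Lemma~\ref{lem:experts}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use the online-to-batch conversion of \cite{CCG}. Run Algorithm~\ref{alg} on $S$ with $T=m$, and store its state before each round. Let $f_t(x_o)$ be the prediction it would make in round $t$ if the input of that round were $x_o$. Output $f_S=\frac1m\sum_tf_t$. Training and evaluation take time $m\,e^{O(\Lambda(m))}$.

Let $w$ minimize the risk over the unit ball, and let
\[
\Delta_t=\ell(f_t(x^t_{o^t}),y_t)-\ell(w\cdot x^t,y_t).
\]
Then $|\Delta_t|\le3L/\lambda$. The function $f_t$ depends only on the first $t-1$ examples, so the expectation of $\Delta_t$ given those examples is the excess risk of $f_t$. By convexity, Azuma's inequality and Theorem~\ref{thm:regret}, with probability at least $1-\delta$ the excess risk of $f_S$ is at most
\[
\frac1m\sum_t\Delta_t+\frac{3L}\lambda\sqrt{\frac{2\ln(1/\delta)}m}
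=O\left(\frac L\lambda\sqrt{\frac{\Lambda(m)+\ln(1/\delta)}m}\right).
\]
Under \eqref{eq:m}, with $c_1$ large enough, this is at most $\epsilon$.

For item 1, let $Q=L/(\lambda\epsilon)\ge1$ and use $\Lambda(m)\le s\ln d+rs\ln(sm)$. The inequality $\ln z\le z/z_0+\ln z_0$, with $z=sm$ and $z_0=2c_1Q^2rs^2$, gives
\[
c_1Q^2rs\ln(sm)\le m/2+O(Q^2rs\ln(sQ)).
\]
So a sample size of the stated order satisfies \eqref{eq:m}. The time is $d^{O(s)}(sm)^{O(rs)}$, where $m\le\poly(sQ\ln(2/\delta))\ln d$. Since $(\ln d)^r\le r!\,d$, the powers of $\ln d$ are absorbed in $d^{O(s)}s^{O(rs)}$.

For item 2, use $\Lambda(m)\le s\ln d+rs\ln\Gamma=O(\rho\ln d)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use three observations.

\emph{Specifying a subspace.} We describe attributes as linear forms in a latent vector $z\in\R^{r'}$, and collect them as the rows of a matrix $A$ with $\|A\|\le1$. Append the $r'$ rows of $(\Id-A^\top A)^{1/2}$, and any number of zero rows, as attributes that are never revealed. The resulting matrix $U$ has orthonormal columns; let $E$ be their span. If $\|P_oAz'\|\ge\lambda\|z'\|$ for all $z'$, and $\|P_oAz\|\le1$, then $(Uz,o)$ is $\lambda$-regular. For any unit vector $u$, the unit vector $w=Uu$ satisfies $w\cdot Uz=u\cdot z$.

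\emph{Selectors.} A \emph{selector} for two linear forms $\chi,\chi'$ has a scale $\alpha$, a finite set of keys, and one hidden key $\beta^*$. It has an attribute $(\beta,\sigma)$ for each key $\beta$ and each sign $\sigma$. The attribute $(\beta^*,\sigma)$ is $\alpha(\chi-\sigma\chi')$, and all others are identically zero. The squares of these attributes sum to $2\alpha^2(\chi^2+\chi'^2)$. To \emph{reveal the selector according to} a sign function $h$ is to reveal $(\beta,h(\beta))$ for all keys $\beta$. If $\chi(z)=h(\beta^*)\chi'(z)$, every revealed value is zero, so the observation does not depend on $\beta^*$.

\emph{From loss to classification.} Suppose that, at some example, $y\in\{\pm\theta\}$ equals $\sigma\theta$ with probability $(1+\tau)/2$, where $\tau\ge0$. The expected loss is minimized by predicting $\sigma\theta$, with value $L\theta(1-\tau)$. Any prediction $a$ with $a\sigma\le0$ has expected loss at least $L\theta$. The wrong sign has excess classification error $\tau$. Consequently:
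\begin{itemize}
\item[($*$)] If some unit $w$ predicts $\theta$ times a Bayes classifier and $f$ is $\epsilon$-good, then $\mathrm{sign}f$ has excess classification error at most $\epsilon/(L\theta)$.
\end{itemize}

\paragraph{Part 1.}
Let $n$ be the largest power of two with $3n\le r$, and set
\[
\alpha=3\lambda,\qquad q=\left\lfloor\frac1{36\lambda^2}\right\rfloor,\qquad k=\left\lfloor\log_2\frac{d\lambda^2}r\right\rfloor .
\]
Let $H$ be an orthogonal $n\times n$ matrix with entries $\pm1/\sqrt n$. Write $z=(a,b,c)\in\R^{3n}$. The attributes, with all selectors at scale $\alpha$, are:
\begin{itemize}
\item the forms $\alpha a_j$, for $j\in[n]$;
\item for each $(j,p)\in[n]\times[q]$, a selector for $b_j,a_j$ with hidden key $\beta^{j,p}\in\{\pm1\}^k$;
\item for each $i\in[n]$, a selector with a single key for $c_i,(Hb)_i$.
\end{itemize}
Their squares sum to at most $(2q+2)\alpha^2\|z\|^2\le\|z\|^2$. With the appended rows, the number of attributes is $6n+2^{k+1}nq\le2^kr/\lambda^2\le d$.

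There is one example for each $(j,p,l)\in[n]\times[q]\times[k]$. It reveals all the forms $\alpha a_{j'}$. It reveals the selectors $(j',p)$, for all $j'\in[n]$, according to $\beta\mapsto\beta_l$. It reveals the $i$th single-key selector according to $\mathrm{sign}H_{ij}$. Apart from zero forms, the revealed attributes are
\[
\alpha\,(a,\ b-D_1a,\ c-D_2Hb),\qquad D_1=\mathrm{diag}(\beta_l^{j',p})_{j'},\quad D_2=\mathrm{diag}(\mathrm{sign}H_{ij})_i .
\]
This map is $\alpha(\Id-K)$ with $\|K\|\le1$ and $K^3=0$. Its inverse has norm at most $3/\alpha=1/\lambda$, as regularity requires.

The latent vector of the example is $a=e_j/\alpha$, $b=D_1a$, $c=D_2Hb$. One revealed value is $1$ and the others are $0$, whatever the hidden keys are. Moreover,
\[
\frac1{\sqrt n}\sum_ic_i=\theta\,\beta_l^{j,p},\qquad\text{where }\theta=\frac1{3\lambda}.
\]
We thus have $\nu=nqk$ distinct fixed observations. For every sign pattern on them, a suitable choice of hidden keys lets a unit $w$ predict $\theta$ times that pattern.

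Given any distribution on these observations with labels in $\{\pm\theta\}$, choose the keys to match a Bayes classifier. This gives a regular distribution. By ($*$), the learner attains excess classification error at most $3\lambda\epsilon/L$. Claim~\ref{cl:vc}, with $\epsilon'=6\lambda\epsilon/L<1/64$, gives $m=\Omega(\nu L^2/(\lambda\epsilon)^2)$. Finally, $n\ge r/6$, $q\ge1/(72\lambda^2)$ and $k\ge\frac12\log_2(d\lambda^2/r)$.

\paragraph{Part 2.}
Let the unknown parity on $\xi\in\{\pm1\}^n$ be $\xi_{i_1}\cdots\xi_{i_k}$. Take $z=(z_0,\dots,z_k)$ and $\alpha=1/2$. The attributes are $\alpha z_0$ and, for each $j\in[k]$, a selector for $z_j,\,z_{j-1}/2$ with key set $[n]$ and hidden key $i_j$. Their squares sum to at most $\frac58\|z\|^2$. Thus $r=k+1$ and $d=2kn+k+2$.

Given $\xi$, reveal $\alpha z_0$ and reveal every selector according to $i\mapsto\xi_i$. The nonzero revealed forms make up a map $\frac12(\Id-K)$ with $\|K\|\le1/2$, so regularity holds with $\lambda=1/4$. The latent vector is given by $z_0=2$ and $z_j=\xi_{i_j}z_{j-1}/2$. The first revealed value is $1$ and the others are $0$, so the observation can be generated from $\xi$ alone. Also $z_k=\theta\,\xi_{i_1}\cdots\xi_{i_k}$, with $\theta=2^{1-k}$.

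Multiply the noisy parity labels by $\theta$ and run the learner with $\epsilon=\theta/20$. By ($*$), $\mathrm{sign}f_S$ has excess classification error at most $1/20$. At noise rate $1/4$, this means that it differs from the parity with probability at most $1/10$. Since $r$ and $\epsilon$ depend only on $k$, the total time is $g'(k)\,n^{o(k)}$. \qed

\end{document}
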